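# Local Rejections without a Stability Condition: Last-Iterate Complexity of a Decentralized Trust-Region Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized minimization of a lower-bounded nonconvex average when each agent decides alone whether to accept its trust-region trial. Wang recently proved a best-iterate $O(\epsilon^{-2})$ bound for such a method, under a stability condition that ties the step size to the objective and the network. We modify the method so that no stability condition is needed. The agents know no Lipschitz constant or mixing rate, keep uncoordinated radii, and communicate once per round over a time-varying, doubly stochastic, uniformly mixing network.

Given a tolerance $\epsilon$, the combined stationarity, consensus and tracking residual is at most $\epsilon$ at every round after $K_\epsilon$. For Lipschitz gradients, $K_\epsilon=O(\epsilon^{-2})$ with two vectors per message. For Lipschitz Hessians, $K_\epsilon=O(\epsilon^{-3/2})$ with one additional matrix per message. Both exponents are optimal among dimension-free deterministic bounds. For Lipschitz Hessians, a randomized variant also reaches approximate second-order stationarity in $O(\epsilon^{-3/2})$ rounds, with any fixed probability below one. The main tool is a curvature-corrected merit function whose descent estimate survives averaging and arbitrary rejection patterns.

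**Keywords:** Decentralized optimization · Trust-region method · Local rejection · Last-iterate complexity · Parameter-free method

**Mathematics Subject Classification:** 90C30 · 90C26 · 65K05

## 1 Introduction

A network of $n\ge2$ agents is to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the possibly nonconvex function $f_i$ is private to agent $i$. In the method of Wang [17], agent $i$ holds a point $x_i^k$ and a gradient tracker $y_i^k$. It tests a trust-region (TR) trial with a local ratio and then mixes with its neighbors. With bars denoting network averages, accuracy is measured by

$$R_k^2=\|\nabla f(\bar x^k)\|^2+\frac1n\sum_i\|x_i^k-\bar x^k\|^2+\frac1n\sum_i\|y_i^k-\bar y^k\|^2.\tag{2}$$

Theorem 4.3 of [17] gives $R_k\le\epsilon$ for some $k=O(\epsilon^{-2})$. It assumes Lipschitz gradients, positive definite models, exact subproblem solutions, contraction in every round, and a stability inequality involving the Lipschitz and mixing constants.

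For that algorithm, the stability inequality cannot be dropped, and extra smoothness does not improve the exponent (Proposition 5.1). We show that neither limitation is inherent in local acceptance.

### 1.1 Related Work and the Gap Addressed

The closest work is [17]. We take from it the corrected ratio, the relative radius update, the mixing of accepted trial points, and the use of acceptance windows. Its conclusions list last-iterate rates, inexact subproblems and weaker communication assumptions as open.

The variable-metric tracking methods of Wu and Wang [20, 21] also have best-iterate $O(\epsilon^{-2})$ bounds under problem-dependent step restrictions. Parameter-free decentralized first-order methods exist for stochastic nonconvex problems [10] and convex problems [5]. The TR method of [3] has complexity bounds for fixed penalty subproblems.

With Lipschitz Hessians, the centralized complexity is $\Theta(\epsilon^{-3/2})$ [13, 4]. The recent decentralized Newton methods of Agafonov et al. [1] and Hu et al. [9] recover centralized iteration counts for convex problems. They use logarithmically many consensus steps per iteration, chosen from the mixing rate.

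Several ingredients below are known.

- Tracking quadratic models by dynamic averaging is the idea of Newton–Raphson consensus [16].
- Our TR metric is the regularized saddle-free Newton matrix [15, 14]. It combines absolute-value Hessians [7, 6] with gradient regularization [11]. A centralized $O(\epsilon^{-3/2})$ method based on it appears in [14].
- Our damping factor is of AdaGrad-norm type [18, 8]. The argument that it stays positive resembles high-gain adaptive control [19].
- Bounding accumulated network errors by accumulated steps follows the small-gain approach of [12].

The gap is to obtain the centralized exponent when agents neither agree on a step nor know how long agreement would take. We know of no published result that does so under independent rejections, for either the best or the last iterate.

### 1.2 Contributions and Scope

We make three contributions.

1. Theorem 4.3 gives a last-iterate bound for (2) with no stability condition. The bound is $O(\epsilon^{-2})$ for Lipschitz gradients and $O(\epsilon^{-3/2})$ for Lipschitz Hessians. It allows indefinite models, inexact trials, and networks that are disconnected in individual rounds.
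2. Proposition 3.5 constructs a merit function to which every accepted step contributes descent of the optimal order, up to errors that the local damping absorbs.
3. Theorem 4.4 adds approximate second-order stationarity for Lipschitz Hessians, using independent local random signs.

These results concern a modification of the algorithm in [17], and we use mixing matrices rather than its general linear operators. The exponent $3/2$ requires Hessian evaluations and matrix messages. The last-iterate bounds take $\epsilon$ as an input. The agents eventually stop taking steps, but they continue to mix and do not certify termination. We do not optimize the dependence on the network or the initial data, and we report no experiments.

Sections 2–4 give the method, the geometry of its steps, and the convergence theorems. Section 5 compares the results with [17] and with lower bounds, and Section 6 concludes.

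### 1.3 Notation

Norms are Euclidean or spectral, and $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. Both $\bar u$ and $\langle u_i\rangle$ denote $n^{-1}\sum_i u_i$. For a parameter $\kappa\ge0$ and $t,r\ge0$, put

$$h(t)=\frac{t}{\sqrt{\kappa^2+t}},\qquad \varphi(t)=t\,h(t),\qquad q(r)=\kappa r+r^2,\qquad \chi(r)=r\,q(r),$$

with $h(0)=0$. For $\kappa=0$, these give $\varphi(t)=t^{3/2}$ and $\chi(r)=r^3$. When the argument is a vector or matrix, the four functions act on its norm.

In the lemmas and theorems, constants hidden by $\lesssim$ and $O(\cdot)$ depend only on $L,T,\nu,\eta_1,\gamma_{\rm dec}$ and $\min_i\delta_i^0$, defined below. They do not otherwise depend on $n,d,\kappa,\epsilon$ or the starting points.

## 2 The Model-Tracked Trust-Region Iteration

**Assumption 2.1 (Objective and curvature).** We have $f\ge f_{\rm low}>-\infty$. Each $f_i$ is continuously differentiable, and agent $i$ can evaluate a symmetric matrix $C_i(x)$. For some $L\ge1$ and all $i,x,s$,

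$$\|\nabla f_i(x+s)-\nabla f_i(x)-C_i(x)s\|\le Lq(s),\qquad \|C_i(x+s)-C_i(x)\|\le L\|s\|.\tag{3}$$

There are two main cases.

- **(G)** The gradients are Lipschitz, as in [17]. Take $C_i=0$ and any $\kappa>0$.
- **(H)** The Hessians are Lipschitz. Take $C_i=\nabla^2f_i$ and $\kappa=0$. The gradients need not be Lipschitz.

Integration of (3) gives

$$\big|f_i(x+s)-f_i(x)-\nabla f_i(x)^{\mathsf T}s-\tfrac12s^{\mathsf T}C_i(x)s\big|\le\tfrac L2\chi(s).\tag{4}$$

Both (3) and (4) also hold for $f$ with $C=\langle C_i\rangle$.

**Assumption 2.2 (Uniform mixing).** The mixing matrices satisfy $W_k\mathbf 1=\mathbf 1$ and $\mathbf 1^{\mathsf T}W_k=\mathbf 1^{\mathsf T}$. There are numbers $\beta_m$ with $T:=\sum_{m\ge0}\beta_m<\infty$ such that, for all $l,m\ge0$, every absolute row and column sum of $W_{l+m-1}\cdots W_l-J$ is at most $\beta_m$.

The empty product is $I$, so $T\ge1$. If $\|W_k-J\|\le\beta<1$, we can take $\beta_m=\sqrt n\,\beta^m$. Contraction over windows of fixed length also suffices for nonnegative matrices. The algorithm uses neither $L$ nor $T$.

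Fix any parameters

$$\epsilon\in[0,1],\quad \nu\in(0,1),\quad 0<\eta_1<\eta_2<1,\quad 0<\gamma_{\rm dec}<1<\gamma_{\rm inc},\quad 0<\delta_i^0\le\delta_{\max}\le1.$$

Agent $i$ stores a point $x_i^k$, a gradient tracker $y_i^k$ and a symmetric curvature tracker $H_i^k$.

**Activity and damping.** The agent is *active* in round $k$ if

$$\|y_i^k\|>\theta(m_i^k),\qquad \theta(m)=\frac\epsilon2\cdot\frac{m+1}{m+2}\in\Big[\frac\epsilon4,\frac\epsilon2\Big],\tag{5}$$

and *idle* otherwise. Here $m_i^k$ counts its consecutive idle rounds immediately before $k$, with $m_i^0=0$. Put

$$U_i^k=\sum_{l\le k:\ i\text{ active at }l}\varphi(y_i^l),\qquad \omega_i^k=\delta_i^k(1+U_i^k)^{-\nu}.\tag{6}$$

**Trials.** Suppress the indices of an active agent and define

$$P=\big(H^2+(\kappa^2+\|y\|)I\big)^{1/2},\qquad N=y^{\mathsf T}P^{-1}y.$$

The agent chooses any symmetric model $B$ with $B^2\preceq P^2$, for example $B=H$. Operator monotonicity of the square root gives $-P\preceq B\preceq P$. With ${\rm Pred}=-y^{\mathsf T}s-\frac12s^{\mathsf T}Bs$, a trial $s$ is *admissible* if

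$$s^{\mathsf T}Ps\le\omega^2N,\qquad {\rm Pred}\ge\tfrac12\omega N,\qquad \|Ps+\omega y\|\le4\omega^2\|y\|.\tag{7}$$

The first inequality defines the trust region. The agent computes $\rho={\rm Ared}/{\rm Pred}$, where

$${\rm Ared}=f_i(x)-f_i(x+s)-(y-\nabla f_i(x))^{\mathsf T}s-\tfrac12s^{\mathsf T}(H-C_i(x))s.$$

It sets $a_i^k=1$ if $\rho\ge\eta_1$ and $a_i^k=0$ otherwise. Its increment and next radius factor are

$$d_i^k=a_i^ks,\qquad
\delta_i^{k+1}=\begin{cases}\min\{\gamma_{\rm inc}\delta_i^k,\delta_{\max}\},&\rho\ge\eta_2,\\ \delta_i^k,&\eta_1\le\rho<\eta_2,\\ \gamma_{\rm dec}\delta_i^k,&\rho<\eta_1.\end{cases}\tag{8}$$

An idle agent sets $a_i^k=0$ and $d_i^k=0$ and keeps its factor. We write $\tau_i^k=a_i^k\omega_i^k\in[0,1]$.

**Communication.** Define the affine maps

$$M_i^k(x)=y_i^k+H_i^k(x-x_i^k),\qquad G_i^k(x)=\nabla f_i(x_i^k)+C_i(x_i^k)(x-x_i^k).$$

Every agent, whatever its decision, updates

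$$x_i^{k+1}=\sum_j(W_k)_{ij}(x_j^k+d_j^k),\qquad M_i^{k+1}=\sum_j(W_k)_{ij}M_j^k+G_i^{k+1}-G_i^k.\tag{9}$$

Then $H_i^{k+1}$ is the linear part of $M_i^{k+1}$, and $y_i^{k+1}=M_i^{k+1}(x_i^{k+1})$.

> **Algorithm 1. Model-tracked decentralized trust-region method**
>
> Choose any $x_i^0$ and set $M_i^0=G_i^0$. In round $k=0,1,\dots$, each agent does the following.
>
> 1. Test (5) and update (6).
> 2. If active, compute an admissible trial and apply (8).
> 3. Send $(x_i^k+d_i^k,\ y_i^k-H_i^kx_i^k,\ H_i^k)$ to its neighbors and apply (9).

In case (G), $H_i^k=0$. The ratio and the two-vector recursion are then those of [17], and every model with $\|B\|\le\kappa$ is allowed.

**Lemma 2.3 (Mean tracking and admissible trials).** *We have $\bar x^{k+1}=\bar x^k+\bar d^k$ and $\langle M_i^k\rangle=\langle G_i^k\rangle$. The trial $-\omega P^{-1}y$ is always admissible. If $\omega\le1/4$, so is every maximizer of ${\rm Pred}$ over the trust region. All increments satisfy*

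$$\|d_i\|\le h(\tau_iy_i),\qquad \|H_id_i\|\le5\tau_i\|y_i\|,\qquad y_i^{\mathsf T}d_i\le0.\tag{10}$$

*Proof.* Averaging (9) gives the two identities. For $s=-\omega P^{-1}y$ we have ${\rm Pred}\ge\omega N-\omega^2N/2$, and the other conditions in (7) are immediate.

An exact maximizer has at least this predicted reduction. It satisfies $(B+\mu P)s=-y$ with a complementary multiplier $\mu\ge0$. Since $\|P^{-1/2}BP^{-1/2}\|\le1$,

$$(\mu-1)\|P^{1/2}s\|\le\sqrt N\le(\mu+1)\|P^{1/2}s\|.$$

The right inequality gives $\mu\ge1/\omega-1>0$. The constraint is therefore active, and the left inequality gives $\mu\le1/\omega+1$. Hence

$$\|Ps+\omega y\|=\|(1-\omega\mu)Ps-\omega Bs\|\le2\omega\|Ps\|.$$

For $\omega\le1/4$ this yields $\|Ps\|\le2\omega\|y\|$, and (7) follows.

Finally, (7) implies $\|s\|\le\omega h(y)\le h(\omega y)$ and $\|Hs\|\le\|Ps\|\le5\omega\|y\|$. It also gives $-y^{\mathsf T}s\ge(\omega-\omega^2)N/2\ge0$. This proves (10). □

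## 3 Geometry of Accepted Steps

We first bound the network errors by the steps, and then show that the steps decrease a merit function. The agents compute none of the error or merit quantities in this section.

### 3.1 Scalar Inequalities and Communication

**Lemma 3.1 (Scalar inequalities).** *Each $F\in\{\varphi,\chi\}$ is increasing and convex, with $F(0)=0$ and $F(bt)\le b^3F(t)$ for $b\ge1$. In particular, $F(t+t')\le4F(t)+4F(t')$. For $\tau\in[0,1]$ and nonnegative arguments,*

$$\tau^2\varphi(t)\le\varphi(\tau t)\le\tau^{3/2}\varphi(t),\qquad \chi(h(t))\le2\varphi(t),\qquad \varphi(q(r))\le2\chi(r),$$

$$tr\le\varphi(t)+\chi(r),\qquad h(t)t'\le\varphi(t)+\varphi(t'),$$

$$r^2r'\le\chi(r)+\chi(r'),\qquad \varphi(rr')\le2\chi(r)+2\chi(r').$$

*Proof.* With $w=\kappa^2+t$, we have $\varphi''(t)=w^{-1/2}(2-2t/w+3t^2/(4w^2))>0$ for $t>0$. The other monotonicity, convexity and scaling statements follow from the definitions. So do $q(h(t))\le2t$ and $r\le h(q(r))\le2r$, which give the two composition bounds.

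If $r\le h(t)$, then $tr\le\varphi(t)$. Otherwise $h(t)<h(q(r))$, so $t<q(r)$ and $tr\le\chi(r)$. For the last three inequalities, replace both arguments by their maximum and use $r^2\le q(r)$. □

We use these inequalities, together with Jensen's inequality, without further mention.

**Lemma 3.2 (Accumulated disagreement).** *In a normed space, let*

$$u_i^{k+1}=\sum_j(W_k)_{ij}u_j^k+v_i^k+b^k,$$

*where $b^k$ does not depend on $i$. For $F\in\{\varphi,\chi\}$ and $l\le K$,*

$$\sum_{k=l}^K\langle F(u_i^k-\bar u^k)\rangle\le T^3\Big(\langle F(u_i^l-\bar u^l)\rangle+\sum_{k=l}^{K-1}\langle F(v_i^k)\rangle\Big).$$

*Proof.* Put $v_i^{l-1}=u_i^l-\bar u^l$ and $\Pi^{k,m}=W_{k-1}\cdots W_m-J$. Then

$$u_i^k-\bar u^k=\sum_{m=l}^k\sum_j\Pi^{k,m}_{ij}v_j^{m-1}.$$

The absolute coefficients sum to at most $T$. Convexity and $F(Tv)\le T^3F(v)$ give

$$F(u_i^k-\bar u^k)\le T^2\sum_{m,j}|\Pi_{ij}^{k,m}|F(v_j^{m-1}).$$

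Sum over $i$ and $k$, and use the column bounds. □

### 3.2 Tracking Errors

Let $g^k=\nabla f(\bar x^k)$ and $C^k=C(\bar x^k)$. Suppressing $k$, define

$$\xi_i=x_i-\bar x,\quad E_i=H_i-C,\quad z_i=M_i(\bar x)-g,\quad \zeta_i=C\xi_i,\quad e_i=y_i-g.$$

They satisfy $e_i=z_i+H_i\xi_i=z_i+\zeta_i+E_i\xi_i$. Put

$$\mathcal F_k=\langle\chi(\xi_i^k)+\chi(E_i^k)+\varphi(z_i^k)\rangle,\qquad \mathcal E_k=\mathcal F_k+\langle\varphi(\zeta_i^k)+\varphi(e_i^k)\rangle.$$

**Proposition 3.3 (Errors are controlled by steps).** *For arbitrary increments in (9) and all $l\le K$,*

$$\sum_{k=l}^K\mathcal F_k\lesssim\mathcal F_l+\sum_{k=l}^{K-1}\langle\chi(d_i^k)\rangle,\tag{11}$$

$$\sum_{k=l}^K\mathcal E_k+\sum_{k=l}^{K-1}\langle\varphi(y_i^{k+1}-y_i^k)\rangle\lesssim\mathcal E_l+\sum_{k=l}^{K-1}\langle\chi(d_i^k)+\varphi(H_i^kd_i^k)\rangle.\tag{12}$$

*Proof.* Let $\Omega$ be the right side of (11). Call an array *$F$-small* if $\sum_k\langle F(u_i^k)\rangle\lesssim\Omega$. The sum runs over $l\le k\le K$ for states and over $l\le k<K$ for increments.

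Smallness is preserved by sums, bounded multiples and node averages. It is also preserved by $W_k$, whose absolute row and column sums are at most $T+1$. If $u$ and $v$ are $\chi$-small, then $q(u)$ and $\|u\|\|v\|$ are $\varphi$-small.

*Points.* The array $d$ is $\chi$-small. Lemma 3.2 and (9) show that $\xi$ is $\chi$-small. So is $x_i^{k+1}-x_i^k=\xi_i^{k+1}-\xi_i^k+\bar d^k$.

*Curvature.* The forcing term in the recursion for $H_i^k$ has norm at most $L\|x_i^{k+1}-x_i^k\|$. By Lemma 3.2, $H_i-\bar H=E_i-\bar E$ is $\chi$-small. Mean tracking gives $\|\bar E\|\le L\langle\|\xi_i\|\rangle$, so $E$ is $\chi$-small.

*Models at the mean.* Up to a term common to all nodes, (9) gives

$$z_i^{k+1}=\sum_j(W_k)_{ij}z_j^k+(G_i^{k+1}-G_i^k)(\bar x^k)+E_i^{k+1}\bar d^k.$$

Comparing both affine maps with $\nabla f_i(\bar x^k)$ bounds the middle term by $Lq(\xi_i^{k+1}+\bar d^k)+Lq(\xi_i^k)$. The forcing is therefore $\varphi$-small. Mean tracking gives $\|\bar z\|\le L\langle q(\xi_i)\rangle$, so $z$ is $\varphi$-small by Lemma 3.2. This proves (11).

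*Trackers.* Now let $\Omega$ be the larger right side of (12). Then $Cd_i=H_id_i-E_id_i$ is $\varphi$-small. We have $\bar\zeta=0$ and

$$\zeta_i^{k+1}=\sum_j(W_k)_{ij}(\zeta_j^k+C^kd_j^k)+(C^{k+1}-C^k)\xi_i^{k+1}-C^k\bar d^k,$$

with $\|C^{k+1}-C^k\|\le L\|\bar d^k\|$. Thus $\zeta$ is $\varphi$-small, and so is $e$. Finally,

$$y_i^{k+1}-y_i^k=e_i^{k+1}-e_i^k+g^{k+1}-g^k$$

is $\varphi$-small because $\|g^{k+1}-g^k\|\le\|C^k\bar d^k\|+Lq(\bar d^k)$. □

### 3.3 A Curvature-Corrected Merit Function

Along $-P^{-1}g$, the slope of $f$ may be only of order $\|g\|^2$ when $g$ lies in directions of large curvature. We add a term that decreases in exactly those directions, whichever sign the curvature has.

For symmetric $H$ and $g\ne0$, define

$$w=\kappa^2+\|g\|,\qquad S=H(H^2+wI)^{-1/2},\qquad \psi(g,H)=\frac{g^{\mathsf T}Sg}{\sqrt w}.$$

Put $\psi(0,H)=0$. Since $\|S\|\le1$, we have $|\psi(g,H)|\le\varphi(g)$. Below, $\nabla\psi$ is the gradient with respect to $g$.

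**Lemma 3.4 (The correction term).** *The function $\psi$ is continuously differentiable in $g$. With absolute constants,*

$$\|\nabla\psi(g,H)\|\le3h(g),\qquad |\psi(g,H)-\psi(g,H')|\le\|g\|\|H-H'\|,\tag{13}$$

$$\|\nabla\psi(g,H)-\nabla\psi(g',H')\|\lesssim h(g-g')+\|H-H'\|,\tag{14}$$

$$\nabla\psi(g,H)^{\mathsf T}Sg\ge\|Sg\|^2/\sqrt w\qquad(g\neq0).\tag{15}$$

*Proof.* Since $\partial_wS=-(S-S^3)/(2w)$, for $g\ne0$ we have

$$\nabla\psi=\frac{2Sg}{\sqrt w}-\frac{g^{\mathsf T}(2S-S^3)g}{2w^{3/2}}\,\frac g{\|g\|}.\tag{16}$$

Now $|g^{\mathsf T}(2S-S^3)g|\le2\|g\|\|Sg\|$ and $\|g\|\le w$. These give the first bound in (13) and

$$\nabla\psi^{\mathsf T}Sg\ge(2-\|g\|/w)\|Sg\|^2/\sqrt w,$$

which proves (15). The bounds on $\psi$ and $\nabla\psi$ also give continuous differentiability at $0$.

For the dependence on $H$, use

$$S=\frac1\pi\int_0^\infty\Big[\big(H+\mathrm i\sqrt{w+t^2}\,I\big)^{-1}+\big(H-\mathrm i\sqrt{w+t^2}\,I\big)^{-1}\Big]dt.$$

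By the resolvent identity, each inverse is Lipschitz in $H$ with constant $1/(w+t^2)$. Hence $\|S-S'\|\le\|H-H'\|/\sqrt w$ at fixed $w$. This proves the second bound in (13). With (16), it also proves (14) for $g=g'$.

For the dependence on $g$, write $\psi=g^{\mathsf T}Q(w)g$ with $Q=S/\sqrt w$. The formula for $\partial_wS$ gives $\|Q^{(j)}(w)\|\lesssim w^{-1/2-j}$ for $j=0,1,2$. With $u=g/\|g\|$,

$$\nabla^2\psi=2Q+2(Q'gu^{\mathsf T}+ug^{\mathsf T}Q')+(g^{\mathsf T}Q''g)uu^{\mathsf T}+\frac{g^{\mathsf T}Q'g}{\|g\|}(I-uu^{\mathsf T}).$$

Thus $\|\nabla^2\psi\|\lesssim w^{-1/2}$. On the segment from $g$ to $g'$, the norm of a point is at least its distance from the point of least norm. Integrating along the segment bounds the change in $\nabla\psi$ by a constant times

$$2\int_0^{\|g-g'\|}(\kappa^2+t)^{-1/2}dt\le4h(g-g').$$

This proves (14). □

Define the merit function

$$\Phi(x)=f(x)+c\,\psi(\nabla f(x),C(x)),\qquad c=\frac1{26L^2}.$$

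**Proposition 3.5 (Descent under arbitrary decisions).** *We have $\Phi\ge f_{\rm low}$. For every pattern of accepted, rejected and idle agents,*

$$\Phi(\bar x^{k+1})-\Phi(\bar x^k)\le-\frac c2\langle\tau_i^k\varphi(y_i^k)\rangle+O\big(\langle\varphi(\tau_i^ky_i^k)\rangle+\mathcal E_k\big).\tag{17}$$

*Proof.* Fix $x$ and write $g=\nabla f(x)$ and $C=C(x)$.

*Lower bound.* Let $g_-$ be the projection of $g$ onto the negative eigenspace of $C$. Then $\psi(g,C)\ge-\varphi(g_-)$. If $g_-\ne0$, apply (4) with $s=-h(g_-)g_-/(2L\|g_-\|)$. Since $s^{\mathsf T}Cs\le0$ and $\chi(s)\le2\varphi(g_-)/(4L^2)$,

$$f_{\rm low}\le f(x)-\varphi(g_-)/(4L).$$

As $c\le1/(4L)$, we obtain $\Phi(x)\ge f_{\rm low}$.

*A convex upper bound.* For any $s$, write $g^+=\nabla f(x+s)=g+Cs+r$ with $\|r\|\le Lq(s)$. Lemma 3.4 gives

$$\psi(g^+,C(x+s))-\psi(g,C)\le L\|g^+\|\|s\|+\nabla\psi(g,C)^{\mathsf T}Cs+3Lh(g)q(s)+O(\varphi(Cs+r)).$$

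Here $\|g^+\|\|s\|\le\|g\|\|s\|+O(\varphi(Cs)+\chi(s))$. Since $\kappa h(g)\le\|g\|$ and $h(g)\le\|g\|^{1/2}$, we also have

$$h(g)q(s)\le\tfrac32\|g\|\|s\|+\tfrac12\|s\|^3.$$

Combine these estimates with (4) and $s^{\mathsf T}Cs\le\varphi(Cs)+\chi(s)$ to get

$$\Phi(x+s)-\Phi(x)\le\Lambda(s)+O\big(\varphi(Cs)+\chi(s)\big),\tag{18}$$

where

$$\Lambda(s)=g^{\mathsf T}s+c\nabla\psi(g,C)^{\mathsf T}Cs+6cL\|g\|\|s\|.$$

With its constant fixed, the right side of (18) is convex in $s$. At $x=\bar x^k$ and $s=\bar d^k$, it is therefore at most the average of its values at the $d_i^k$. Rejected and idle agents contribute zero.

*Passage to local data.* Fix an accepting agent, suppress its indices, and put $\varrho=\varphi(\tau y)+\varphi(e)+\chi(E)$. By (10) and $Cd=Hd-Ed$,

$$\chi(d)+\varphi(Cd)+\|e\|\|d\|\lesssim\varrho.$$

By (14),

$$|(\nabla\psi(g,C)-\nabla\psi(y,H))^{\mathsf T}Hd|\lesssim(h(e)+\|E\|)\tau\|y\|\lesssim\varrho.$$

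By (13),

$$|\nabla\psi(g,C)^{\mathsf T}Ed|\le3\|g\|^{1/2}\|E\|\|d\|\le\|g\|\|d\|+\tfrac94\|E\|^2\|d\|.$$

It follows that $\Lambda(d)\le\widetilde\Lambda(d)+O(\varrho)$, where

$$\widetilde\Lambda(v)=y^{\mathsf T}v+c\nabla\psi(y,H)^{\mathsf T}Hv+7cL\|y\|\|v\|.$$

This function is sublinear and satisfies $\widetilde\Lambda(v)\lesssim h(y)\|Pv\|$. The third condition in (7) therefore gives

$$\widetilde\Lambda(d)\le\tau\widetilde\Lambda(-P^{-1}y)+O(\tau^2\varphi(y)),$$

and $\tau^2\varphi(y)\le\varphi(\tau y)\le\varrho$.

*The local slope.* Let $w=\kappa^2+\|y\|$, $S=HP^{-1}$ and $\vartheta=\sqrt w\,\|P^{-1}y\|/\|y\|$. From $P\succeq\sqrt wI$ and $S^2+wP^{-2}=I$,

$$y^{\mathsf T}P^{-1}y\ge\vartheta^2\varphi(y),\qquad \frac{\|Sy\|^2}{\sqrt w}=(1-\vartheta^2)\varphi(y),\qquad \|y\|\|P^{-1}y\|=\vartheta\varphi(y).$$

Now (15) gives

$$\widetilde\Lambda(-P^{-1}y)\le-\big[\vartheta^2+c(1-\vartheta^2)-7cL\vartheta\big]\varphi(y)\le-\frac c2\varphi(y).$$

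The last step uses $7L\vartheta\le\frac12+\frac{49}2L^2\vartheta^2$ and $c(1+\frac{49}2L^2)\le1$. Averaging over the agents proves (17). □

An agent's gain in (17) is linear in its own $\tau_i$. By (10) and (12), the total error its step causes, over all nodes and later rounds, is $O(\tau_i^{3/2}\varphi(y_i))$. This is why the damping factors need no coordination.

## 4 Convergence with Local Rejections

### 4.1 Radius Bounds and Acceptance Windows

The first lemma adapts Lemma 4.2 of [17] to the metric $P$.

**Lemma 4.1 (Radius bounds).** *Put*

$$\delta_{\rm acc}=\frac{1-\eta_1}{4L},\qquad \delta_{\min}=\min\{\min_i\delta_i^0,\ \gamma_{\rm dec}\delta_{\rm acc}\},\qquad K_{\rm rej}=\Big\lceil\frac{\log\delta_{\rm acc}}{\log\gamma_{\rm dec}}\Big\rceil.$$

*Then $\delta_i^k\ge\delta_{\min}$, and no agent rejects more than $K_{\rm rej}$ successive trials.*

*Proof.* With $w=\kappa^2+\|y\|$, an admissible trial satisfies $\kappa+\|s\|\le2\sqrt w$. Hence $\chi(s)\le2s^{\mathsf T}Ps$. By (4) and (7),

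$$|{\rm Ared}-{\rm Pred}|\le\tfrac12|s^{\mathsf T}(B-H)s|+\tfrac L2\chi(s)\le(1+L)\omega^2N.$$

Thus $|\rho-1|\le4L\delta_i^k$, and a trial is accepted whenever $\delta_i^k\le\delta_{\rm acc}$. Both claims follow from (8). □

**Lemma 4.2 (Accepted trials control all trials).** *For every $i$ and $K$,*

$$U_i^K\lesssim1+\varphi(y_i^0)+\sum_{k=0}^Ka_i^k\varphi(y_i^k)+\sum_{k=1}^K\varphi(y_i^k-y_i^{k-1}).$$

*Proof.* Let $k_1<k_2<\cdots$ be the active rounds of agent $i$ up to $K$. Put $Y_0=\|y_i^0\|$, $Y_j=\|y_i^{k_j}\|$ and $b_j=\|y_i^{k_j}-y_i^{k_j-1}\|$, with $b_1=0$ if $k_1=0$. Trackers in idle rounds have norm at most $\epsilon/2$, so

$$Y_j\le\max\{Y_{j-1},\epsilon/2\}+b_j.$$

Let $j'\le j$ index the last accepted trial up to trial $j$, with $j'=0$ if there is none. Then $j-j'\le K_{\rm rej}$ and

$$Y_j\le\max\{Y_{j'},\epsilon/2\}+b_{j'+1}+\dots+b_j.$$

For $j'\ge1$, the maximum is at most $2Y_{j'}$ by (5). For $j'=0$, we use $\varphi(\epsilon/2)\le1$. Apply $\varphi$ and sum over $j$. Each term on the right occurs at most $K_{\rm rej}+1$ times. □

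### 4.2 Residuals and the Convergence Theorem

The initial data enter through

$$\Delta=1+f(\bar x^0)-f_{\rm low}+\varphi(g^0)+\mathcal E_0.$$

**Theorem 4.3 (Convergence without a stability condition).** *Let Assumptions 2.1 and 2.2 hold. Run Algorithm 1 from any starting points, with any parameters in the ranges of Section 2.*

*(i) If $\epsilon=0$, then*

$$\sum_{k\ge0}\varphi(g^k)\lesssim\Delta^{1/(1-\nu)},\qquad \sum_{k\ge0}\mathcal E_k\lesssim\Delta.$$

*Hence $R_k$, $y_i^k$ and $d_i^k$ tend to zero, and every accumulation point is a stationary consensus. Moreover, $\min_{k\le K}\|g^k\|$ is $o(K^{-1/2})$, and it is $o(K^{-2/3})$ if $\kappa=0$.*

*(ii) If $0<\epsilon\le1$, there is an index*

$$K_\epsilon\lesssim\log(2n)\,(n\Delta)^{1/(1-\nu)}\big(\kappa\epsilon^{-2}+\epsilon^{-3/2}\big)\tag{19}$$

*such that, for every $k\ge K_\epsilon$, all agents are idle and*

$$R_k\le\epsilon,\qquad \max_i\|\nabla f(x_i^k)\|\le\epsilon.$$

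*All sequences $(x_i^k)$ converge to one point $x^\infty$, and $\|\nabla f(x^\infty)\|\le\epsilon/2$.*

*Proof.* **Step 1: the steps and errors are summable.** Put

$$\mathcal A_K=\sum_{k=0}^K\langle\tau_i^k\varphi(y_i^k)\rangle,\qquad \mathcal S_K=\sum_{k=0}^K\langle\varphi(\tau_i^ky_i^k)\rangle.$$

By (10) and (12), $\sum_{k\le K}\mathcal E_k\lesssim\Delta+\mathcal S_K$. Since $\Phi(\bar x^0)-f_{\rm low}\le\Delta$, summing (17) gives $\mathcal A_K\lesssim\Delta+\mathcal S_K$.

Fix $b>0$. For each agent, the rounds with $U_i^k\le b$ contribute at most $b$ to $\sum_k\varphi(\tau_i^ky_i^k)$. In its other rounds, $\tau_i^k\le(1+b)^{-\nu}$. Using $\varphi(\tau y)\le\tau^{3/2}\varphi(y)$, we get

$$\mathcal S_K\le b+(1+b)^{-\nu/2}\mathcal A_K.$$

Choose a constant $b$ large enough to absorb the last term. Then $\mathcal A_K+\mathcal S_K\lesssim\Delta$ uniformly in $K$, and (12) gives

$$\sum_{k\ge0}\Big(\mathcal E_k+\langle\tau_i^k\varphi(y_i^k)+\varphi(y_i^{k+1}-y_i^k)\rangle\Big)\lesssim\Delta.\tag{20}$$

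**Step 2: the damping factors stay positive.** For $k\le K$, Lemma 4.1 gives $a_i^k\le\delta_{\min}^{-1}(1+U_i^K)^\nu\tau_i^k$. Insert this in Lemma 4.2, divide by $(1+U_i^K)^\nu$, and average. By (20) and $\langle\varphi(y_i^0)\rangle\lesssim\Delta$,

$$\big\langle(1+U_i^\infty)^{1-\nu}\big\rangle\lesssim\Delta.\tag{21}$$

If $\epsilon=0$, then $U_i^\infty=\sum_k\varphi(y_i^k)$. By (20) and (21), some agent satisfies

$$(1+U_i^\infty)^{1-\nu}+\sum_k\varphi(e_i^k)\lesssim\Delta.$$

The identity $g^k=y_i^k-e_i^k$ now bounds $\sum_k\varphi(g^k)$ as claimed. The limits follow from summability and (10), and continuity identifies the accumulation points. Summability also gives $K\min_{k\le K}\varphi(g^k)\to0$. This proves (i).

**Step 3: activity stops.** Let $\epsilon>0$ and put $N_\epsilon=(n\Delta)^{1/(1-\nu)}/\varphi(\epsilon)$. Call a round *busy* if some agent is active, and *quiet* otherwise. A busy round adds at least $\varphi(\epsilon/4)$ to $\sum_iU_i$. By (21), there are $O(N_\epsilon)$ busy rounds. Let $K$ be the last one, with $K=-1$ if there is none. To bound $K$, we must also bound the quiet stretches before it.

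Suppose rounds $l,\dots,b-1$ are quiet, and put $Z_j=\sum_{k=j}^b\mathcal E_k$. For $l\le j<b$, (12) with zero increments gives $Z_j\le A\mathcal E_j$ for a constant $A\ge2$. Thus $Z_{j+1}\le(1-1/A)Z_j$, and

$$\mathcal E_{b-1}+\mathcal E_b\le\exp\Big(-\frac{b-1-l}A\Big)Z_l.\tag{22}$$

Now let this be a maximal quiet stretch followed by a busy round $b\le K$. Some agent $i$ is active at $b$ with counter $m\ge1$. At $b-1$ it was idle with counter $m-1$. Since $g^b=g^{b-1}$,

$$\|e_i^b\|+\|e_i^{b-1}\|\ge\|y_i^b\|-\|y_i^{b-1}\|\ge\theta(m)-\theta(m-1)\ge\frac\epsilon{12m^2}.$$

Consequently,

$$\varphi(\epsilon)\lesssim m^4n(\mathcal E_{b-1}+\mathcal E_b).\tag{23}$$

Combine (22) and (23), take logarithms, and use $\log t\le t$. This gives

$$b-l\lesssim1+\frac{nZ_l}{\varphi(\epsilon)}+\log m.$$

There are $O(N_\epsilon)$ such stretches. Their intervals $[l,b]$ are disjoint, so the terms $Z_l$ sum to $O(\Delta)$. Each counter $m$ is the length of a different completed idle run of some agent, so the counters sum to at most $n(K+1)$.

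For any $D\ge2$, we have $\log m\le\log(Dn)+m/(Dn)$. Summing over the stretches and adding the busy rounds gives

$$K+1\lesssim N_\epsilon\log(Dn)+(K+1)/D.$$

A sufficiently large constant $D$ yields $K+1\lesssim N_\epsilon\log(2n)$.

**Step 4: the final stretch.** For $k>K$, the mean is a fixed point $x^\infty$. By (20) and (22),

$$\mathcal E_k\lesssim\Delta\exp(-(k-K-1)/A).$$

Hence $x_i^k\to x^\infty$ and $y_i^k\to\nabla f(x^\infty)$. All agents remain idle, so $\|\nabla f(x^\infty)\|\le\epsilon/2$.

Note that $\varphi(\epsilon)^2\le\min\{\epsilon^3,\varphi(\epsilon)\}$. Once $n\mathcal E_k$ is below a small constant times $\varphi(\epsilon)^2$, each of

$$\|\xi_i^k\|,\qquad \|e_i^k\|,\qquad \|\zeta_i^k\|+Lq(\xi_i^k)$$

is at most $\epsilon/2$. This holds permanently after $O(\log(2n\Delta/\varphi(\epsilon)))=O(N_\epsilon)$ further rounds.

The third quantity bounds $\|\nabla f(x_i^k)-g^k\|$, so $\|\nabla f(x_i^k)\|\le\epsilon$. Also $\langle\|y_i-\bar y\|^2\rangle\le\langle\|e_i\|^2\rangle$, so $R_k^2\le3\epsilon^2/4$. Finally, $1/\varphi(\epsilon)\le\kappa\epsilon^{-2}+\epsilon^{-3/2}$ gives (19). □

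The rising threshold in (5) is what gives the last-iterate statement. During a quiet stretch, trackers settle geometrically while the threshold rises by polynomially small amounts. This limits how late an agent can resume.

### 4.3 Second-Order Stationarity

In case (H), idle agents can also leave saddle points without coordination. Put $\lambda_i^k=\max\{0,-\lambda_{\min}(H_i^k)\}$. An idle agent *probes* if $(\lambda_i^k)^2>\theta(\tilde m_i^k)$, where $\tilde m_i^k$ counts its consecutive rounds without a probe immediately before $k$. A probing agent sets

$$V_i^k=\sum_{l\le k:\ i\text{ probes at }l}(\lambda_i^l)^3,\qquad u_i^k=\sigma_i^k(1+V_i^k)^{-2/5}\lambda_i^kv_i^k.$$

Here $v_i^k$ is a unit eigenvector for the least eigenvalue of $H_i^k$. The $\sigma_i^k$ are independent fair signs, drawn after all other choices of the round. Randomly signed negative-curvature steps are a standard centralized device [2].

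Other agents set $u_i^k=0$, and (9) uses $d_i^k+u_i^k$ in place of $d_i^k$. Probes are not ratio-tested.

**Theorem 4.4 (Second-order last iterate).** *Let Assumptions 2.1 and 2.2 hold in case (H), with $\nu=3/4$ and $0<\epsilon\le1$. For $p\in(0,1)$, put $\Delta_p=(n^2\Delta/p)^5$. With probability at least $1-p$, the method with probes satisfies the conclusions of Theorem 4.3(ii) with*

$$K_\epsilon\lesssim\log(2n)(n\Delta_p)^4\epsilon^{-3/2}.$$

*On the same event, no probe occurs from round $K_\epsilon$ on, and $\nabla^2f(x^\infty)\succeq-\sqrt\epsilon\,I$.*

*Proof.* On every sample path, integral comparison gives, for each $i$,

$$\sum_k\varphi(\tau_i^ky_i^k)\le\int_0^\infty(1+t)^{-9/8}dt=8,\qquad \sum_k\|u_i^k\|^3\le\int_0^\infty(1+t)^{-6/5}dt=5.$$

Thus (10) and (11) give $\sum_k\mathcal F_k\lesssim\Delta$ on every path.

Apply (4) and take the expectation $\mathbb E_k$ over the signs of round $k$. Suppressing $k$ on the right,

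$$\mathbb E_kf(\bar x^{k+1})-f(\bar x^k)\le\langle g^{\mathsf T}d_i\rangle+\tfrac12\bar d^{\mathsf T}C\bar d+\frac{\langle u_i^{\mathsf T}Cu_i\rangle}{2n}+O\big(\langle\chi(d_i)+\chi(u_i)\rangle\big).$$

Since $g=y_i-z_i-H_i\xi_i$, (10) gives

$$g^{\mathsf T}d_i\le\|z_i\|\|d_i\|+\|\xi_i\|\|H_id_i\|.$$

Together with $Cd_i=H_id_i-E_id_i$, this bounds the first two terms by $O(\mathcal F_k+\langle\varphi(\tau_iy_i)\rangle)$. Also,

$$u_i^{\mathsf T}Cu_i\le-\lambda_i\|u_i\|^2+\chi(E_i)+\chi(u_i).$$

Summing over $k$ yields $\mathbb E\sum_k\langle\lambda_i^k\|u_i^k\|^2\rangle\lesssim n\Delta$. For every $K$,

$$\sum_{k\le K}\lambda_i^k\|u_i^k\|^2\ge V_i^K(1+V_i^K)^{-4/5}\ge(1+V_i^K)^{1/5}-1.$$

Markov's inequality now gives $\max_iV_i^\infty\lesssim\Delta_p$ with probability at least $1-p$. The rest of the argument is pathwise on this event.

A probing agent has $\|u_i\|\le\lambda_i$, $\|H_iu_i\|\le\lambda_i^2$ and $\|y_i\|\le\epsilon/2\le2\lambda_i^2$. Its contribution to the convex bound (18) is therefore at most a constant times

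$$\varphi(g)+\varphi(Cu_i)+\chi(u_i)\lesssim\lambda_i^3+\varphi(e_i)+\chi(E_i).$$

The last two terms are covered by $\mathcal E_k$ in (17). Hence probes add only $O(\langle V_i^\infty\rangle)$ to the sum of (17) and to the right side of (12). Lemmas 4.1 and 4.2 are unchanged, so (20) and (21) hold with $\Delta_p$ in place of $\Delta$.

In Step 3, also call a round busy if it contains a probe. Each probe adds at least $(\epsilon/4)^{3/2}$ to some $V_i$, so the count of busy rounds remains valid with $\Delta_p$. If a quiet stretch ends with a probe whose counter is $m$, Weyl's inequality gives

$$\|E_i^b\|+\|E_i^{b-1}\|\ge\sqrt{\theta(m)}-\sqrt{\theta(m-1)}\ge\frac{\sqrt\epsilon}{24m^2}.$$

So (23) holds with $m^6$ in place of $m^4$. The two kinds of counters sum to at most $2n(K+1)$. These changes affect only the constants in Steps 3 and 4.

In the final stretch, $(\lambda_i^k)^2\le\epsilon/2$ and $H_i^k\to\nabla^2f(x^\infty)$. This proves the Hessian bound. □

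## 5 Examples and Comparisons

We first show that the algorithm of [17] had to be modified. It minimizes $y_i^{\mathsf T}s+\frac12s^{\mathsf T}B_is$ over $\|s\|\le\delta_i\|y_i\|$ and scales the solution by $\alpha\le1$. It then uses our ratio and (9) with $C_i=H_i=0$.

**Proposition 5.1 (Limits of the unmodified method).** *The following hold for Algorithm 1 of [17].*

*(a) It can diverge on strongly convex quadratics with exact Hessian models, perfect mixing, and every trial accepted.*

*(b) Fix its parameters, with identical models and initial factors at all nodes. For each $0<\epsilon\le1/4$, there is a problem with $1$-Lipschitz gradients and Hessians and initial objective gap $1$ on which $R_k>\epsilon$ for all $k\le(16\delta_{\max}\epsilon^2)^{-1}$.*

*Proof.* (a) We continue the one-round Example 3.1 of [17]. Take

$$f_1=2x^2+2x,\quad f_2=x^2/4-x,\quad (B_1,B_2)=(4,\tfrac12),$$

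with $W_k=J$, $\alpha=1$, $\delta_i^0=\delta_{\max}=2$ and $x_i^0=0$. The steps $-y_i/B_i$ are feasible, and every nonzero trial has ratio one. The agents share a point $x^k$, and for $k\ge1$,

$$y_i^k=f'(x^{k-1})+B_i(x^k-x^{k-1}).$$

Averaging the steps gives $x^{k+1}=x^{k-1}-\frac98f'(x^{k-1})$. Since $f''=9/4$ and $f'(0)=1/2$, we obtain $f'(x^{2k})=\frac12(-49/32)^k$.

(b) Take $f_i(x)=-\sin(4\epsilon x)$ and $x_i^0=0$. All agents follow one trajectory with $y_i^k=f'(x^k)$, so each step has length at most $4\epsilon\delta_{\max}$. In the stated range, $|4\epsilon x^k|\le1$. Hence $|f'(x^k)|\ge4\epsilon\cos1>\epsilon$. □

**Optimality of the exponents.** Carmon et al. [4, Theorem 1] prove the following for each order $r\ge1$. For any deterministic algorithm with access to all derivatives, there is a function, in sufficiently high dimension, on which it needs $\Omega(\epsilon^{-(r+1)/r})$ queries to reach gradient norm $\epsilon$. This function has a $1$-Lipschitz $r$th derivative and initial gap at most $1$. In their construction, the initial gradient has norm $O(\epsilon)$.

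Give this function to every agent and use a common starting point. Then $\mathcal E_0=0$ and $\Delta=O(1)$. For fixed $n$, a deterministic decentralized method with boundedly many queries per agent and round is a centralized method with boundedly many queries per round. Since (19) does not depend on $d$, its exponents $2$ in case (G) and $3/2$ in case (H) are optimal in this class.

| | Theorem 4.3 of [17] | Theorem 4.3, case (G) | Theorem 4.3, case (H) |
|---|---|---|---|
| Lipschitz derivative | Gradient | Gradient | Hessian |
| Stability condition | Required | None | None |
| Models | Positive definite | May be indefinite | May be indefinite |
| Trials | Exact | Condition (7) | Condition (7) |
| Mixing | Contracts every round | Assumption 2.2 | Assumption 2.2 |
| Message | Two vectors | Two vectors | Two vectors, one matrix |
| $R_k\le\epsilon$ holds | At some round | At all later rounds | At all later rounds |
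| Rounds | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-3/2})$ |

## 6 Conclusions

Independent local acceptance is compatible with the centralized complexity exponents for Lipschitz gradients and for Lipschitz Hessians, even when the agents know nothing about the smoothness or mixing constants. The merit function makes each accepted step useful regardless of the other decisions. Local damping replaces the stability condition, and a rising activity threshold turns summability into a last-iterate bound.

We leave open the sharp dependence on the network without tuning, the best dimension-free exponent with vector messages in case (H), and convergence of the full sequence when $\epsilon=0$.
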